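# A SHORT CONVERGENCE PROOF FOR HYBRID VISCOSITY-LIKE APPROXIMATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two strong convergence theorems of Ceng, Ansari and Ho for a solvable variational inequality with operator $\mu F-\gamma V$ over the fixed point set of a nonexpansive mapping in a Hilbert space. The hypotheses are the original ones. For the explicit method they include step-size conditions, a Hölder error bound and boundedness of the iterates. A substitution turns both methods into averages of two nonexpansive mappings and a contraction. One inequality then both locates the weak cluster points and gives convergence in norm. Under the same step-size conditions, a truncation shows that the boundedness hypothesis is superfluous and that the error bound is needed only on bounded sets.

*Mathematics Subject Classification*: 47H09, 47H05, 65J15, 90C25.

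*Key words and phrases*: Viscosity approximation, hybrid steepest descent, hierarchical variational inequality, nonexpansive mapping, error bound.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The variational inequality for a mapping $\Gamma:H\to H$ on a nonempty closed convex set $C$ asks for $x\in C$ with
$$\langle \Gamma x,p-x\rangle\ge 0,\quad \forall p\in C. \tag{1.1}$$
Here $C$ will always be the fixed point set $\mathrm{Fix}(T)$, assumed nonempty, of a nonexpansive mapping $T:H\to H$.

In 2001, Yamada [1] solved (1.1) for Lipschitzian, strongly monotone $\Gamma$ by the hybrid steepest-descent method. Strong monotonicity can fail when $\Gamma=I-V$ with $V$ nonexpansive. In 2007, Maingé and Moudafi [2] treated this case by adding a contraction $f$, as in Moudafi's viscosity method [3]. In 2009, Lu, Xu and Yin [4] used $f$ to regularize $V$ alone, which leads to the iteration
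$$z_{n+1}=\lambda_n[\alpha_nf(z_n)+(1-\alpha_n)Vz_n]+(1-\lambda_n)Tz_n. \tag{1.2}$$

In 2011, Ceng, Ansari and Ho [5] combined (1.2) with Yamada's method. We keep their standing assumptions. The mapping $V:H\to H$ is nonexpansive, $f:H\to H$ is a contraction with constant $\rho\in[0,1)$, $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, and
$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
The solution set $S$ of (1.1) with $\Gamma=\mu F-\gamma V$ is assumed nonempty. The point to be approximated is the solution $z^*\in S$ of
$$\langle(\mu F-\gamma f)z^*,p-z^*\rangle\ge0,\quad\forall p\in S. \tag{1.3}$$
For $s,t\in(0,1)$ put
$$W_{s,t}=s\gamma[tf+(1-t)V]+(I-s\mu F)T. \tag{1.4}$$
The implicit method is $z_{s,t}=W_{s,t}z_{s,t}$, and the explicit method is $z_{n+1}=W_{\lambda_n,\alpha_n}z_n$. Theorem 3.3 of [5] states that $\lim_{t\to0}\lim_{s\to0}z_{s,t}=z^*$. Theorem 4.1 of [5] states that $z_n\to z^*$ if $\{z_n\}$ is bounded, $T$ satisfies a Hölder error bound, and the parameters satisfy the conditions recalled in Section 4.

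Related methods are studied in [6]. More recently, Shafiei, Kungurtsev and Marecek [7] analyzed a reparametrization of (1.2) in $\mathbb R^n$. The arguments in [5] and [7] both estimate the increments twice, identify the cluster points by a separate monotonicity calculation, and then derive a recursion for the distance to the limit.

We prove both theorems of [5] at full strength by means of two simplifications. First, (1.4) has exactly the form (1.2) for a new pair of mappings, so that $F,\mu,\gamma,\kappa,\eta,\tau$ leave the argument at the outset. This extends Körnlein's observation [8, Section 2] that Yamada's method is a viscosity method; see also [9] for a related reduction. Second, the distance recursion, taken at an arbitrary point of $C$, already identifies the cluster points. The separate calculation is therefore unnecessary, and the same recursion also gives both limits of the implicit method. Remarks 3.3 and 4.2 specify what is inherited from earlier proofs and what is removed.

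## 2. PRELIMINARIES

Let $K\subset H$ be nonempty, closed and convex, with metric projection $P_K$ and distance function $d(\cdot,K)$. Recall that $P_K$ is nonexpansive, and that $x\in K$ equals $P_Ku$ exactly when $\langle u-x,p-x\rangle\le0$ for all $p\in K$. For nonexpansive $R:H\to H$, define
$$\mathrm{Sol}(R,K):=\{x\in K:\langle Rx-x,p-x\rangle\le0\ \ \forall p\in K\}=\mathrm{Fix}(P_KR).$$
Thus $\mathrm{Sol}(R,H)=\mathrm{Fix}(R)$. If $R$ is a contraction, $\mathrm{Sol}(R,K)$ is a single point by Banach's principle.

We use two standard lemmas and include their proofs. Part (i) of the first is Minty's lemma [10]. For the second, see [11].

**Lemma 2.1.** *Let $R$ and $K$ be as above.*

(i) *$\mathrm{Sol}(R,K)=\{x\in K:\langle Rp-p,x-p\rangle\ge0\ \ \forall p\in K\}$. In particular, this set is closed and convex.*

(ii) *If $q\in\mathrm{Sol}(R,K)$ and $\{x_n\}$ is bounded with all weak cluster points in $K$, then $\limsup_n\langle Rq-q,x_n-q\rangle\le0$.*

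*Proof.* (i) The inclusion $\subset$ follows from
$$\langle Rp-p,x-p\rangle+\langle Rx-x,p-x\rangle=\|x-p\|^2-\langle Rx-Rp,x-p\rangle\ge0.$$
For the converse, replace $p$ by $x+h(p-x)$, divide by $h\in(0,1)$ and let $h\to0$.

(ii) Pass to a weakly convergent subsequence along which the upper limit is attained. ∎

**Lemma 2.2.** *Let $a_n\ge0$, $\beta_n\in(0,1]$, $\sum_n\beta_n=\infty$ and $\limsup_n\delta_n\le0$. If $a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n$ for all large $n$, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, we eventually have $(a_{n+1}-\varepsilon)_+\le(1-\beta_n)(a_n-\varepsilon)_+$. Since $\prod_{n\ge N}(1-\beta_n)=0$ for every $N$, it follows that $\limsup_n a_n\le\varepsilon$. ∎

## 3. THE IMPLICIT HYBRID VISCOSITY-LIKE METHOD

We begin with the substitution on which both proofs rest. Put
$$U=(I-\mu F)T+\gamma V,\qquad g=(I-\mu F)T+\gamma f,\qquad U_t=(1-t)U+tg,$$
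and let $c=\gamma(1-\rho)\in(0,1]$.

**Proposition 3.1.** *Under the standing assumptions, $U$ is nonexpansive, $g$ is $(1-c)$-Lipschitzian, and*
$$W_{s,t}=(1-s)T+sU_t. \tag{3.1}$$
*Problem (1.3) has a unique solution $z^*$, which is the fixed point of the contraction $P_S(I-\mu F+\gamma f)$, and*
$$C=\mathrm{Sol}(T,H),\qquad S=\mathrm{Sol}(U,C),\qquad \{z^*\}=\mathrm{Sol}(g,S).$$

*Proof.* Expanding the square gives
$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
So $U$ has Lipschitz constant $1-\tau+\gamma\le1$, while $g$ and $I-\mu F+\gamma f$ have Lipschitz constant $1-\tau+\gamma\rho\le1-c$. Identity (3.1) follows from $I-s\mu F=(1-s)I+s(I-\mu F)$.

On $C$ we have $I-U=\mu F-\gamma V$ and $I-g=\mu F-\gamma f$. Hence $S=\mathrm{Sol}(U,C)$, and $C$ and $S$ are closed and convex by Lemma 2.1(i). The solution set of (1.3) is then the singleton $\mathrm{Sol}(I-\mu F+\gamma f,S)=\mathrm{Sol}(g,S)$. ∎

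Consequently $U_t$ is $(1-ct)$-Lipschitzian and $W_{s,t}$ is $(1-cst)$-Lipschitzian. In particular, $W_{s,t}$ has a unique fixed point $z_{s,t}$. Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to $a=W_{s,t}x-W_{s,t}p$ and $b=W_{s,t}p-p$. This gives our basic inequality:
$$\|W_{s,t}x-p\|^2\le(1-cst)\|x-p\|^2+2\langle W_{s,t}p-p,\,W_{s,t}x-p\rangle,\quad\forall x,p\in H. \tag{3.2}$$
Note also that, by (3.1),
$$W_{s,t}p-p=s(U_tp-p),\quad\forall p\in C. \tag{3.3}$$

**Theorem 3.2** ([5, Theorem 3.3]). *Under the standing assumptions, the iterated limit $\lim_{t\to0}\lim_{s\to0}z_{s,t}$ exists in norm and equals $z^*$.*

*Proof.* Take $x=z_{s,t}$ in (3.2). We obtain $\langle W_{s,t}p-p,z_{s,t}-p\rangle\ge0$ for all $p\in H$ and, by (3.3),
$$ct\|z_{s,t}-p\|^2\le2\langle U_tp-p,z_{s,t}-p\rangle,\quad\forall p\in C. \tag{3.4}$$

Fix $t$, let $z_t$ be the point of $\mathrm{Sol}(U_t,C)$, and let $s\to0$ along any sequence. By (3.4), $z_{s,t}$ stays bounded. Since $W_{s,t}p\to Tp$, each weak cluster point $x$ satisfies $\langle Tp-p,x-p\rangle\ge0$ for all $p\in H$. So $x\in C$ by Lemma 2.1(i). Now (3.4) with $p=z_t$ and Lemma 2.1(ii) give $z_{s,t}\to z_t$.

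Thus (3.4) also holds with $z_t$ in place of $z_{s,t}$. Take $p=z^*$. Since $z^*\in S$ and $z_t\in C$, we have $\langle Uz^*-z^*,z_t-z^*\rangle\le0$, and therefore
$$c\|z_t-z^*\|^2\le2\langle gz^*-z^*,z_t-z^*\rangle. \tag{3.5}$$
Let $t\to0$ along any sequence. By (3.5), $z_t$ stays bounded. Each weak cluster point $x$ lies in $C$ and, by (3.4) for $z_t$, satisfies $\langle Up-p,x-p\rangle\ge0$ for all $p\in C$. So $x\in S$ by Lemma 2.1(i). Now (3.5) and Lemma 2.1(ii) give $z_t\to z^*$. ∎

**Remark 3.3.** The passage from weak cluster points to strong convergence is the classical argument of Browder [12]; see Xu [13] for its viscosity form. Inequality (3.2) replaces the preparatory Proposition 3.1 of [5] and its estimates for $F$. Observe that Minty's lemma requires all test points $p\in C$, which (3.4) provides. The corresponding step in [5] is written only for test points in $S$.

## 4. THE EXPLICIT HYBRID VISCOSITY-LIKE METHOD

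Given $z_0\in H$ and sequences $\{\alpha_n\},\{\lambda_n\}\subset(0,1)$, define
$$z_{n+1}=\lambda_n\gamma[\alpha_nf(z_n)+(1-\alpha_n)Vz_n]+(I-\lambda_n\mu F)Tz_n. \tag{4.1}$$
The proof of the next theorem does not use Theorem 3.2.

**Theorem 4.1** ([5, Theorem 4.1]). *In addition to the standing assumptions, suppose that*

(i) *$\lambda_n\to0$ and $\alpha_n\to0$;*

(ii) *$\sum_n\alpha_n\lambda_n=\infty$;*

(iii) *$|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|=o(\alpha_n\lambda_n^2)$;*

(iv) *$|\lambda_n-\lambda_{n-1}|=o(\alpha_n\lambda_n^2)$;*

(v) *for some $\bar k,\theta>0$, one has $\|x-Tx\|\ge\bar k\,d(x,C)^\theta$ for all $x\in H$;*

(vi) *$\lambda_n^{1/\theta}=o(\alpha_n)$.*

*If the sequence (4.1) is bounded, then it converges in norm to $z^*$.*

*Proof.* Put $\beta_n=c\alpha_n\lambda_n$, so that $\sum_n\beta_n=\infty$. By (3.1), $z_{n+1}=W_nz_n$, where
$$W_n=T+\lambda_n(U-T)+\alpha_n\lambda_n(g-U)$$
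is $(1-\beta_n)$-Lipschitzian. We compare $z_n$ first with $z_{n-1}$ and then with the points of $C$.

*Step 1.* The mappings $T,U,g$ are bounded on $\{z_n\}$. So (iii) and (iv) give $\|W_nz_{n-1}-W_{n-1}z_{n-1}\|=o(\beta_n\lambda_n)$, and hence
$$\|z_{n+1}-z_n\|\le(1-\beta_n)\|z_n-z_{n-1}\|+o(\beta_n\lambda_n).$$
By (iv), $\lambda_{n-1}/\lambda_n=1+o(\beta_n)$. Thus $r_n=\|z_{n+1}-z_n\|/\lambda_n$ eventually satisfies $r_n\le(1-\beta_n/2)r_{n-1}+o(\beta_n)$, and $r_n\to0$ by Lemma 2.2. It follows that
$$\|z_{n+1}-Tz_{n+1}\|\le\|W_nz_n-Tz_n\|+\|z_n-z_{n+1}\|=O(\lambda_n).$$
In view of (v) and (vi), we have shown
$$\|z_{n+1}-z_n\|=o(\lambda_n),\qquad d(z_{n+1},C)=o(\alpha_n). \tag{4.2}$$

*Step 2.* By (3.2) and (3.3),
$$\|z_{n+1}-p\|^2\le(1-\beta_n)\|z_n-p\|^2+2\lambda_n\langle U_{\alpha_n}p-p,z_{n+1}-p\rangle,\quad\forall p\in C. \tag{4.3}$$
By (4.2) and boundedness, $\|z_{n+1}-p\|^2-\|z_n-p\|^2=o(\lambda_n)$. Dividing (4.3) by $\lambda_n$ and using $U_{\alpha_n}p\to Up$, we get
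$$\liminf_n\langle Up-p,z_{n+1}-p\rangle\ge0,\quad\forall p\in C.$$
The weak cluster points of $\{z_n\}$ lie in the closed convex set $C$ by (4.2), so they lie in $S$ by Lemma 2.1(i).

Now take $p=z^*$. Since $\langle Uz^*-z^*,P_Cz_{n+1}-z^*\rangle\le0$, we have $\langle Uz^*-z^*,z_{n+1}-z^*\rangle\le\|Uz^*-z^*\|\,d(z_{n+1},C)$. So (4.3) yields
$$\|z_{n+1}-z^*\|^2\le(1-\beta_n)\|z_n-z^*\|^2+\frac{2\beta_n}{c}\left[\langle gz^*-z^*,z_{n+1}-z^*\rangle+\|Uz^*-z^*\|\frac{d(z_{n+1},C)}{\alpha_n}\right].$$
The bracket has nonpositive upper limit by Lemma 2.1(ii) and (4.2). Lemma 2.2 gives $z_n\to z^*$. ∎

**Remark 4.2.** The estimate for $r_n$ and the use of the error bound follow Steps (3) and (5) of the proof in [5], which builds on [4]. The recursion (4.3) is also known: it is [5, (4.10)] for $p=z^*$, and [7, Lemma 11] for general $p$ in the setting of that paper. The simplification comes from (3.1) and from using (4.3) twice. Together these remove:

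- the decomposition of the normalized increment and the monotonicity estimate built on it ([5, (4.5)–(4.6)]; compare [7, Lemma 9]);
- the comparison of $\tau$ with $\mu\eta$, and all correction terms involving $F$;
- the term-by-term expansions of $z_{n+1}-z_n$ and $z_{n+1}-z^*$ ([5, (4.2) and (4.10)]).

We also need neither a preliminary proof that $\|z_{n+1}-z_n\|\to0$ ([5, Step (1)], [7, Lemma 8(a)]) nor the demiclosedness principle, because (4.2) does the work of both.

The form (3.1) has a further advantage. One can truncate $U$ and $g$, which would not be possible for $F$ without losing strong monotonicity. This improves Theorem 4.1.

**Theorem 4.3.** *In addition to the standing assumptions, suppose that (i)–(iv) hold and that, for some $\theta>0$, condition (vi) holds together with*

(v′) *for each bounded set $D\subset H$ there is $k_D>0$ such that $\|x-Tx\|\ge k_D\,d(x,C)^\theta$ for all $x\in D$.*

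*Then, for every $z_0\in H$, the sequence (4.1) converges in norm to $z^*$.*

*Proof.* The proof of Theorem 4.1 used (v) only on a bounded set. It applies to any nonexpansive $U$ with $\mathrm{Sol}(U,C)\neq\emptyset$ and any $(1-c)$-Lipschitzian $g$. We apply it to $\tilde U=UP_B$ and $\tilde g=gP_B$, where $B$ is the closed unit ball centered at $z^*$.

The convex set $\tilde S=\mathrm{Sol}(\tilde U,C)$ satisfies $\tilde S\cap B=S\cap B$, because $\tilde U=U$ on $B$. In particular $z^*\in\tilde S$. If $p\in\tilde S$, then $z^*+h(p-z^*)\in\tilde S\cap B\subset S$ for small $h>0$, so $\langle\tilde gz^*-z^*,p-z^*\rangle\le0$. Hence $\mathrm{Sol}(\tilde g,\tilde S)=\{z^*\}$.

Define $y_0=z^*$ and
$$y_{n+1}=(1-\lambda_n)Ty_n+\lambda_n[(1-\alpha_n)\tilde Uy_n+\alpha_n\tilde gy_n].$$
Some ball centered at $z^*$ contains the ranges of $\tilde U$ and $\tilde g$. This ball is invariant under $T$, so by induction it contains every $y_n$. The proof of Theorem 4.1 therefore gives $y_n\to z^*$.

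For large $n$ we then have $y_n\in B$, so that $y_{n+1}=W_ny_n$ and
$$\|z_{n+1}-y_{n+1}\|\le(1-\beta_n)\|z_n-y_n\|.$$
By Lemma 2.2, $z_n-y_n\to0$. ∎

**Remark 4.4.** Unless $T=I$, the global condition (v) forces $\theta=1$. Indeed, if $x\notin C$, then $d(\cdot,C)$ takes every positive value on the ray from $P_Cx$ through $x$. Since $\|y-Ty\|\le2d(y,C)$ for all $y$, condition (v) gives $\bar k r^\theta\le2r$ for all $r>0$. Condition (v′) avoids this restriction and allows exponents $\theta>1$.

## 5. APPLICATIONS

For $i=0,1$, let $\varphi_i:H\to\mathbb R$ be convex and differentiable with $L_i$-Lipschitzian gradient, where $L_i>0$, and let $0<\gamma_i<2/L_i$. Consider the hierarchical minimization problem with solution sets
$$S_0=\operatorname*{argmin}_{H}\varphi_0,\qquad S_1=\operatorname*{argmin}_{S_0}\varphi_1.$$
The next result is [5, Corollary 5.2(II)], attributed there to [4], without the boundedness assumption and with the error bound required only on bounded sets.

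**Corollary 5.1.** *Suppose that $S_1\ne\emptyset$. Let $\theta>0$, and suppose that for each bounded set $D$ there is $k_D>0$ with $\|\nabla\varphi_0(x)\|\ge k_D\,d(x,S_0)^\theta$ on $D$. Let $\{\alpha_n\},\{\lambda_n\}\subset(0,1)$ satisfy (i)–(iv) and (vi). Then, for every $z_0\in H$, the sequence*
$$z_{n+1}=(1-\alpha_n\lambda_n)z_n-\gamma_0(1-\lambda_n)\nabla\varphi_0(z_n)-\gamma_1\lambda_n(1-\alpha_n)\nabla\varphi_1(z_n)$$
*converges in norm to the element of $S_1$ of least norm.*

*Proof.* The Baillon–Haddad theorem [14] states that
$$\langle\nabla\varphi_i(x)-\nabla\varphi_i(y),x-y\rangle\ge L_i^{-1}\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2,\quad\forall x,y\in H.$$
Expanding squares, we see that $T=I-\gamma_0\nabla\varphi_0$ and $V=I-\gamma_1\nabla\varphi_1$ are nonexpansive. Take $F=I$, $\kappa=\eta=\mu=\gamma=1$ and $f=0$. Then the stated iteration is (4.1). The first-order optimality conditions give $C=S_0$ and $S=S_1$, and (1.3) says that $z^*=P_{S_1}0$. Theorem 4.3 applies. ∎

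**Remark 5.2.** Conditions (i)–(iv) and (vi) hold for $\alpha_n=(n+2)^{-a}$ and $\lambda_n=(n+2)^{-b}$ whenever $a>0$, $b>\theta a$ and $a+b<1$.

## REFERENCES

1. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 473–504.
2. P. E. Maingé and A. Moudafi, Strong convergence of an iterative method for hierarchical fixed-point problems, *Pacific J. Optim.*, **3** (2007), 529–538.
3. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
4. X. W. Lu, H. K. Xu and X. M. Yin, Hybrid methods for a class of monotone variational inequalities, *Nonlinear Anal.*, **71** (2009), 1032–1041.
5. L. C. Ceng, Q. H. Ansari and J. L. Ho, Hybrid viscosity-like approximation methods for general monotone variational inequalities, *Taiwanese J. Math.*, **15** (2011), 1871–1896.
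6. L. C. Ceng, Q. H. Ansari and J. C. Yao, Iterative methods for triple hierarchical variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.*, **151** (2011), 489–512.
7. A. Shafiei, V. Kungurtsev and J. Marecek, Trilevel and multilevel optimization using monotone operator theory, arXiv:2105.09407 (corrected version, whose numbering we follow).
8. D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.
9. K. Aoyama and Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.
10. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
11. H. K. Xu and T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.*, **119** (2003), 185–201.
12. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Ration. Mech. Anal.*, **24** (1967), 82–90.
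13. H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.*, **298** (2004), 279–291.
14. J. B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.
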